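# Cycles in the eigenvector flow of Gaussian matrices with an external source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t=A+H_t$, where $A$ is a deterministic $N\times N$ real symmetric or Hermitian matrix with simple spectrum and $H_t$ is a matrix Brownian motion. We expand the determinant of the overlaps between the eigenvectors of $A$ and those of $X_t$, and average each term given the eigenvalue trajectories. The result is a probability law on permutations whose marginals are the mean squared overlaps. We prove that the cycles of this permutation undergo a phase transition. For a bounded source with regularly spaced eigenvalues and $1/N\le t\le 1$, almost all labels lie on cycles of length $N^{o(1)}$ if $Nt\ll \log N/(\log\log N)^2$. The cycles are macroscopic, with Poisson–Dirichlet lengths, if $Nt\gg\log N\,(\log\log N)^2$. The second conclusion holds for every bounded source with simple spectrum if $Nt\gg(\log N)^3$.

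## 1. Introduction

Let $A$ be a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with eigenvalues $a_1>\dots>a_N$, and set
$$X_t=A+H_t .$$
Here $H$ is a Brownian motion in the same symmetry class, with entries of variance $t/N$ off the diagonal and $2t/(\beta N)$ on it. We write $\lambda_1(t)>\dots>\lambda_N(t)$ for the eigenvalues of $X_t$ and $|\psi_i^t\rangle$ for its eigenvectors, transported continuously by equation (2.2) below. Square brackets $[\,\cdot\,]$ denote expectation given the eigenvalue trajectories.

Allez, Bun and Bouchaud [1] studied the mean squared overlaps $u_{i|j}(t)=[\,|\langle\psi_j^0|\psi_i^t\rangle|^2\,]$, using an evolution equation that goes back to [20]. In their description, an initial eigenvector spreads over about $Nt$ neighbouring levels, with the same Cauchy shape throughout the range $1/N\ll t\ll1$.

The matrix $(u_{i|j})$ is doubly stochastic, so it is an average of permutation matrices, usually in many ways. Does the eigenvector flow single out one random permutation, which says which eigenvector has become which? If so, what does this permutation look like?

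The first question has a short answer. We shall see that
$$\Pi_t(\sigma):=\operatorname{sgn}(\sigma)\Big[\prod_{j=1}^N\langle\psi_j^0|\psi^t_{\sigma(j)}\rangle\Big]\tag{1.1}$$
is a probability law with marginals $u_{i|j}$. It is the law of the interchange process in which the levels $i$ and $k$ exchange their labels at rate $1/(N(\lambda_i-\lambda_k)^2)$.

This observation belongs to the family of eigenvector moment flows introduced by Bourgade and Yau [7] and extended in [15]. Its closest precedent is the fermionic flow of Benigni [5], which is the corresponding exclusion process. The eigenvalues, listed by label, form the Dunkl process of Rösler and Voit [16].

Our subject is the second question, and specifically the cycles of $\sigma$. We use the following assumptions.

**Hypothesis 1.**

- **(i)** There is a constant $R$ such that $|a_i|\le R$ and $a_i-a_{i+1}\ge 1/(RN)$ for all $i$.
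- **(ii)** For every $\varepsilon>0$ there is $R_\varepsilon\geq1$ such that $a_i-a_{i+1}\le R_\varepsilon/N$ for $\varepsilon N\le i\le(1-\varepsilon)N$.

Both conditions hold for the quantiles of a continuous density on a compact interval that is positive in its interior. One may also add finitely many fixed spikes, as in [1].

Let $L(j)$ be the length of the cycle of $\sigma$ containing $j$. The Poisson–Dirichlet law $\mathrm{PD}(1)$ is the limit law of the ranked cycle lengths of a uniform permutation, divided by $N$. We write $f\ll g$ when $f/g\to0$.

**Theorem.** *Let $\beta\in\{1,2\}$, let $1/N\le t=t_N\le1$, and let $\sigma$ have law $\Pi_t$. The following limits hold in probability with respect to the eigenvalue trajectories.*

- **(a)** *Assume Hypothesis 1(i) and $Nt\ll\log N/(\log\log N)^2$. Then, for every $\gamma>0$,*
$$\frac1N\sum_j\Pi_t\big(L(j)>N^\gamma\big)\to0 .$$
- **(b)** *Assume Hypothesis 1 and $Nt\gg\log N\,(\log\log N)^2$. Then the law of the ranked cycle lengths, divided by $N$, converges weakly on $\ell^1$ to $\mathrm{PD}(1)$.*
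- **(c)** *If $Nt\gg(\log N)^3$, the conclusion of* (b) *holds for every sequence of sources with bounded norm and simple spectrum.*

The mesoscopic range therefore contains a phase transition, at $t=(\log N)^{1+o(1)}/N$. At that time a typical label has moved by at most a power of $\log N$ levels. Yet just after it, the long cycles have the lengths of those of a uniform permutation. After rescaling $A$, part (a) covers the whole crossover regime $t=\tau/N$ of [1].

The study of cycles of interchange processes was initiated by Tóth [18]. Schramm [17] proved the Poisson–Dirichlet law on the complete graph; see also [6]. Infinite cycles were obtained on trees by Angel [4] and on $\mathbb Z^d$, $d\ge5$, by Elboim and Sly [10]. The recent preprint [21] also concerns infinite cycles and the Poisson–Dirichlet law. A transition at a logarithmic scale was proved by Elboim and Peled [9] for a solvable model of planar random permutations. For equally spaced, motionless eigenvalues, our generator is that of the Haldane–Shastry chain [11, 12]. Here the rates are random, time dependent and singular, and we do not use the integrability of that chain. We know of no earlier result on cycles in this setting.

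In section 2 we identify $\Pi_t$ and reduce the problem to bounded rates. Section 3 proves (a). Its main step bounds the distance travelled along a cycle, through a conditional form of a determinant identity used by Alon and Kozma [2]. Section 4 proves (b) and (c) by comparing splits with merges, as in [17], one scale at a time. Section 5 discusses what remains open, and the appendix contains a rigidity estimate.

## 2. From the eigenvector flow to a random permutation

### 2.1 Signed products of overlaps

The eigenvalues never collide. Together with the eigenvectors, they can be realized as the solution of the following system [3, 7]:
$$d\lambda_i=\sqrt{\frac2{\beta N}}\,dB_i+\frac1N\sum_{k\ne i}\frac{dt}{\lambda_i-\lambda_k},\tag{2.1}$$
$$d|\psi_i\rangle=\sum_{k\ne i}\frac{dw_{ki}}{\sqrt N(\lambda_i-\lambda_k)}|\psi_k\rangle-\frac12\sum_{k\ne i}q_{ik}|\psi_i\rangle\,dt,\qquad q_{ik}=\frac1{N(\lambda_i-\lambda_k)^2}.\tag{2.2}$$
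The $w_{ki}=\overline{w_{ik}}$ are standard real or complex Brownian motions, independent up to this symmetry and independent of the $B_i$.

**Proposition 1.** *$\Pi_t$ is the law of the process started at the identity that jumps from $\sigma$ to $(i\,k)\sigma$ at rate $q_{ik}$. Moreover $\Pi_t(\sigma(j)=i)=u_{i|j}(t)$.*

*Proof.* Put $U_{ji}=\langle\psi_j^0|\psi_i^t\rangle$ and $m_\sigma=\prod_jU_{j\sigma(j)}$. For $i\ne k$, equation (2.2) gives $dU_{ji}\,dU_{j'k}=-q_{ik}U_{jk}U_{j'i}\,dt$. The drift of $m_\sigma$ is therefore $-\sum_{i<k}q_{ik}(m_\sigma+m_{(ik)\sigma})$. Inserting the sign and averaging gives the required forward equation,
$$\partial_t\Pi_t(\sigma)=\sum_{i<k}q_{ik}\big(\Pi_t((i\,k)\sigma)-\Pi_t(\sigma)\big).$$
In particular $[\det U]=1$. Since $|\det U|=1$, this forces $\det U=1$. The sum of $\operatorname{sgn}(\sigma)m_\sigma$ over $\sigma(j)=i$ is $U_{ji}$ times its cofactor, and so equals $|U_{ji}|^2$. ∎

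### 2.2 Rings and changes of frame

An interchange process $(\pi_s)_{s\le\tau}$ with rates $c_{ik}(s)$ is built from a Poisson process of *rings* $(\{i,k\},s)$ with intensity $c_{ik}(s)\,ds$. The *trajectory* of $j$ is $s\mapsto\pi_s(j)$. We consider permutations $\sigma=\varpi\pi_\tau$ with $\varpi$ fixed. The trajectories of the labels of one cycle of $\sigma$ form a *loop*, and the loops partition $\{1,\dots,N\}\times[0,\tau]$.

Adding a ring between the trajectories of $j$ and $j'$ replaces $\sigma$ by $\sigma\circ(j\,j')$. If they lie on different loops, these merge. If $j'=\sigma^kj$ with $0<k<L(j)$, the loop splits, and one of the new cycles is $(\sigma j,\dots,\sigma^kj)$.

Suppose that $c=c'+c''$, and let $\pi'$ be built from the rings of $c'$ alone. Then we have the *change of frame*
$$\pi_s=\pi'_s\pi''_s,\tag{2.3}$$
where, given $\pi'$, the process $\pi''$ is an interchange process with rates $c''_{\pi'_s(i)\pi'_s(k)}(s)$.

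### 2.3 Removing the fast exchanges

From now on we set
$$\tau=Nt,\qquad \ell=\log N,\qquad\Lambda=\log\log N,\qquad D=\lceil\ell^{12}\rceil,$$
and rescale by $x_i=Na_i$ and $\mu_i(s)=N\lambda_i(s/N)$ for $s\le\tau$. The rates become $(\mu_i-\mu_k)^{-2}$.

Let $\varpi_s$ be the interchange process with rates $((\mu_i-\mu_k)^{-2}-1)_+$. Put $\varpi=\varpi_\tau$ and $y_j(s)=\mu_{\varpi_s(j)}(s)$. By (2.3),
$$\sigma=\varpi\pi_\tau,\qquad\text{where $\pi$ has rates}\quad c_{ik}(s)=\min\big(1,|y_i(s)-y_k(s)|^{-2}\big).\tag{2.4}$$

**Lemma 2.** *Assume Hypothesis 1(i) and $\tau\le\ell^4$. With probability tending to one, for all $j$ and $s\le\tau$,*
$$|y_j(s)-x_j|\le D,\qquad|x_{\varpi(j)}-x_j|\le D,\qquad|\varpi(j)-j|\le D.\tag{2.5}$$

The proof is in the appendix. For any bounded source and $t\le1$, the usual bound on $\sup_{t\le1}\|H_t\|$ also gives a constant $R'$ such that, with probability tending to one,
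$$|y_j(s)|\le R'N\quad\text{for all }j,s.\tag{2.6}$$

It thus suffices to prove the theorem for the model (2.4), along any deterministic sequence $(y,\varpi)$ satisfying (2.6), and also (2.5) where Lemma 2 applies. We fix such a sequence. Constants $c,C$ do not depend on $N$, and $N$ is always large.

## 3. The short cycle regime

In this section we assume Hypothesis 1(i), (2.5) and $1\le\tau\le\ell^4$. The *length* of a pair or ring $\{i,k\}$ is $|x_i-x_k|$. The $x_i$ are $1/R$-separated, so for every site $i$ and $4D\le r\le r'$,
$$\begin{gathered}\sum_kc_{ik}|x_i-x_k|\le CD^2,\qquad\sum_{k:\,|x_i-x_k|>r}c_{ik}\le\frac Cr,\\ \sum_{k:\,r<|x_i-x_k|\le r'}c_{ik}|x_i-x_k|\le C\Big(1+\log\frac{r'}r\Big).\end{gathered}\tag{3.1}$$
In the other direction, $c_{ik}\ge(4r)^{-2}$ on all pairs of length at most $3r$.

We shall show that $n$ steps along a cycle cover a distance of at most about $n\tau\Lambda$. A single ring can then cut off those $n$ steps, and this happens often enough to use up the long cycles.

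### 3.1 The resolvent of the permutation

Let $\sigma=\sigma_\circ\tilde\pi_\tau$, where $\sigma_\circ$ is fixed and $\tilde\pi$ has bounded rates $\tilde c$. Mark each label independently with probability $h=1-z\in(0,1)$. Let $\mathcal M$ be the union of the cycles that contain a mark. Let $\mathcal G$ be the sigma field generated by $\mathcal M$ and the $\tilde\pi$-trajectories of the labels outside $\mathcal M$. A site is *free* at time $s$ if none of these outside trajectories occupies it.

Consider a walker started in $\mathcal M$. It jumps between free sites at the rates $\tilde c$, and changes place with any outside trajectory that jumps onto it. At time $\tau$ it is moved by $\sigma_\circ$. Its transition matrix $\mathsf P$ is doubly stochastic on $\mathcal M$ and $\mathcal G$-measurable.

For a real function $f$ on $\mathcal M$, let $f_s$ be its forward evolution under this walk, and put
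$$\mathcal D(f)=\int_0^\tau\sum_{i<k\ \mathrm{free}}\tilde c_{ik}(s)\,(f_s(i)-f_s(k))^2\,ds .$$
We also write $\mathsf Sf=f\circ\sigma$.

**Lemma 3.** *We have*
$$\mathbb E\big((1-z\mathsf S)^{-1}\mid\mathcal G\big)=(1-z\mathsf P)^{-1},\qquad\langle f,(1-z\mathsf P)f\rangle\ge\mathcal D(f).$$

*Proof.* Fix a set $J$, and let $\mathbb E_J$ denote conditioning on the trajectories of the labels outside $J$. These reveal exactly the rings that touch them. The rings between free sites remain Poisson. On the event $\sigma(J)=J$, which these trajectories determine, we get $\mathbb E_J\mathsf S=\mathsf P$ as matrices on $J$.

Every minor of $\mathsf S$ also averages to the corresponding minor of $\mathsf P$. Indeed, a transposition matrix is $1+V$ with $V$ of rank one, so the exterior power $\wedge^k(1+\epsilon V)$ is affine in $\epsilon$. Between two jumps of the outside trajectories, the mean of the exterior power and the exterior power of the mean therefore solve the same linear equation. At those jumps, and at time $\tau$, both are transformed by the same known bijection.

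Given all the rings, the probability that $\mathcal M=J$ is
$$\mathbf 1_{\sigma(J)=J}\,z^{N-|J|}\prod_{\text{cycles }\mathfrak c\subset J}(1-z^{|\mathfrak c|})=\mathbf 1_{\sigma(J)=J}\,z^{N-|J|}\det(1-z\mathsf S).$$
By Bayes' formula, the conditional expectation in the lemma equals
$$\frac{\mathbb E_J\operatorname{adj}(1-z\mathsf S)}{\mathbb E_J\det(1-z\mathsf S)}\quad\text{at }J=\mathcal M .$$
Numerator and denominator are linear in the minors of $\mathsf S$. The ratio is thus $(1-z\mathsf P)^{-1}$.

Finally, $\langle f,(1-z\mathsf P)f\rangle\ge\frac12(\|f\|_2^2-\|\mathsf P^{\mathsf T}f\|_2^2)=\mathcal D(f)$, because the bijections preserve the norm. ∎

### 3.2 The distance travelled along a cycle

**Proposition 4.** *Let $m\ge4D$ be an integer with $n:=mD^{30}\le N$. For $k\le n$ and $K\ge1$,*
$$\frac1N\sum_j\mathbb P\big(L(j)>n,\ |x_{\sigma^kj}-x_j|>Kn\tau\Lambda\big)\le\frac CK+\frac{C\tau}D .$$

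*Proof.* Set $T=mD^6$, $b=mD^{12}$ and $h=1-z=1/n$.

By (3.1), the mean number of rings longer than $nD$ is at most $CN\tau/(nD)$. Each of them meets the first $n$ trajectories of at most $2n$ starting labels. At the cost of the term $C\tau/D$, we may therefore delete these rings, and we do so for the rest of the proof.

*Step 1: a crude bound over $m$ steps.* Reveal the trajectories of $j,\sigma j,\dots,\sigma^{m-1}j$ in this order, and stop if the cycle closes. New rings are discovered at rates at most $c_{ik}$, and each is crossed at most twice. Hence, for $k\le m$,
$$|x_{\sigma^kj}-x_j|\le\xi+\eta .$$
Here $\xi$ is $mD$ plus twice the sum of the discovered lengths not exceeding $m$, and $\eta$ is twice the sum of the other discovered lengths.

By (3.1), the first sum has compensator at most $Cm\tau D^2$, and its martingale part has variance at most $Cm^2\tau D^2$. Thus $\mathbb E\xi^2\le m^2D^6$. Again by (3.1), $\mathbb E\eta\le Cm\tau\log(nD/m)\le Cm\tau\Lambda$. With $W(j)=x_{\sigma^mj}-x_j$, we obtain
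$$\begin{gathered}\mathbb E|x_{\sigma^kj}-x_j|\le CmD^3\quad(k\le m),\\ \mathbb E\,|W(j)|\mathbf 1_{|W(j)|>T}\le\mathbb E\big(2\eta+4\xi^2/T\big)\le Cm\tau\Lambda .\end{gathered}\tag{3.2}$$

*Step 2: keeping few rings random.* Split off the rate $(4b)^{-2}$ from all pairs of length at most $3b$, and let $\pi^\circ$ be built from the remaining rings. By (2.3), $\sigma=\sigma_\circ\tilde\pi_\tau$ with $\sigma_\circ=\varpi\pi^\circ_\tau$. The total rate $\sum_k\tilde c_{ik}$ at a site is at most $C/b$, so $\tilde\pi$ has at most $CN\tau/b$ rings on average. We apply Lemma 3 conditionally on $\pi^\circ$, and include $\pi^\circ$ in $\mathcal G$.

Cover $[-RN,RN]$ by at most $CN/b$ consecutive intervals $B$ of length $b$. Let $S_B$ be the set of $j\in\mathcal M$ such that

- $x_j\in B$,
- $\sup_s|x_{\pi_s^\circ j}-x_j|\le b$, and
- the site $j$ is free at all times.

Replace $S_B$ by the empty set if it has fewer than $bD^{-6}$ elements. Then $S=\bigcup_BS_B$ is $\mathcal G$-measurable, and
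$$\mathbb E|\mathcal M\setminus S|\le CN\big(\tau D^2/b+\tau/b+D^{-6}\big)\le CND^{-6}.\tag{3.3}$$

Let $\mathcal V(f)=\sum_B\sum_{j\in S_B}(f(j)-\bar f_B)^2$, where $\bar f_B$ is the average of $f$ on $S_B$. Any two sites of $S_B$ are joined at rate $\tilde c=(4b)^{-2}$ at all times. Therefore
$$\int_0^\tau\mathcal V(f_s)\,ds\le16\,bD^6\,\mathcal D(f).$$
On $S$, the function $f_s$ follows the heat equation without jumps. By Cauchy–Schwarz,
$$\sum_{j\in S}(f_s(j)-f(j))^2\le(C\tau/b)\,\mathcal D(f).$$
These two bounds give
$$\mathcal V(f)\le CbD^6\,\mathcal D(f).\tag{3.4}$$

Write $\mathsf G=(1-z\mathsf S)^{-1}$. Let $F$ be $\mathcal G$-measurable and supported on $S$, with zero sum on each $S_B$ and $\|F\|_2^2\le NT^2$. We use the resolvent bound familiar from [13]. For $f=(1-z\mathsf P)^{-1}F$, Lemma 3 gives
$$\mathcal D(f)\le\langle F,f\rangle\le\|F\|_2\,\mathcal V(f)^{1/2}.$$
By (3.4), it follows that $\langle F,f\rangle\le CbD^6NT^2$.

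Since $\mathsf S$ is an isometry, $h\|\mathsf GF\|_2^2\le\langle F,\mathsf GF\rangle$. The conditional mean of the right side is $\langle F,f\rangle$, by Lemma 3. Hence $\mathbb E\|h\mathsf GF\|_2^2\le ChbD^6NT^2=CNm^2$, and
$$\mathbb E\|h\mathsf GF\|_1\le CNm .\tag{3.5}$$

*Step 3: a permutation of the line has no net flux.* Let $W_\circ(j)=x_{\sigma_\circ^mj}-x_j$ and $F_0=W_\circ\mathbf 1_{|W_\circ|\le T}\mathbf 1_S$. Define $F$ by subtracting from $F_0$ its average on each $S_B$. Then (3.5) applies to $F$.

Call $j\in\mathcal M$ *typical* if $j\in S$, $\sigma^mj=\sigma_\circ^mj$, $|W(j)|\le T$, and $x_j$ is farther than $T$ from the ends of its interval. Put
$$\mathcal R=\sum_{j\in\mathcal M\text{ not typical}}\big(|W(j)|+T\big).$$
The mean number of labels with $\sigma^mj\ne\sigma_\circ^mj$ is at most $CNm\tau/b$. At most $CNT/b$ labels are within $T$ of an end. Both numbers are $O(ND^{-6})$. With (3.2) and (3.3), this gives $\mathbb E\mathcal R\le CNm\tau\Lambda$.

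Let $\phi_B(x)$ be the point of $\bar B$ nearest to $x$. Because $\sigma^m$ permutes $\mathcal M$,
$$\sum_{j\in\mathcal M}\big(\phi_B(x_{\sigma^mj})-\phi_B(x_j)\big)=0 .$$
A typical $j$ contributes $W(j)=F_0(j)$ to the sum for its own interval, and nothing to the others. For any $j$, the absolute values of its contributions add up, over $B$, to $|W(j)|$. Thus
$$\sum_B\Big|\sum_{j\in S_B}F_0(j)\Big|\le\mathcal R,$$
and $\|W-F\|_1\le2\mathcal R$ on $\mathcal M$. As $h\mathsf G$ is a contraction of $\ell^1(\mathcal M)$, we conclude from (3.5) that
$$\mathbb E\|h\mathsf GW\|_1\le CNm\tau\Lambda .\tag{3.6}$$

*Step 4: conclusion.* Let $p=h\mathsf Gx$ on $\mathcal M$. Then $\mathsf S^mp-p=h\mathsf GW$, and
$$(1-z^m)(p-x)=z^m(\mathsf S^mp-p)+h\sum_{k<m}z^k(\mathsf S^kx-x).$$
Since $1-z^m\ge m/(2n)$, the bounds (3.2) and (3.6) give $\mathbb E\|p-x\|_1\le CNn\tau\Lambda$.

We also have $p-\mathsf Sp=(h/z)(x-p)$. For $k\le n$, this yields
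$$\|\mathsf S^kx-x\|_1\le2\|p-x\|_1+k\|\mathsf Sp-p\|_1\le4\|p-x\|_1 .$$
Given $\sigma$, a label with $L(j)>n$ belongs to $\mathcal M$ with probability at least $1-e^{-1}$. Markov's inequality completes the proof. ∎

### 3.3 Creation of short cycles

We now prove part (a). We may take $\gamma<1$. Suppose that, along a subsequence,
$$\frac1N\sum_j\mathbb P(L(j)>N^\gamma)\ge\alpha>0 .$$
Let $n=mD^{30}\in[N^{\gamma/2},N^\gamma]$, with $m$ a power of two, and let $r=Kn\tau\Lambda$. Split off the rate $(4r)^{-2}$ from all pairs of length at most $3r$, and call the corresponding rings *special*.

For $n/2<k\le n$, call $(j,k)$ *admissible* if

- $L(j)>n$ and $|x_{\sigma^kj}-x_j|\le r$;
- the trajectories of $j$ and $\sigma^kj$ stay within distance $r$ of their starting positions;
- the trajectories of $j,\sigma j,\dots,\sigma^kj$ meet no special ring.

By Proposition 4, the first condition holds for a mean fraction at least $\alpha-C/K-o(1)$ of the labels. The second and third fail for mean fractions at most $C\tau D^2/r$ and $Cn\tau/r$, and both tend to zero. For a large fixed $K$, the mean number of admissible pairs is thus at least $\alpha Nn/4$.

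Take an admissible pair and any time $s$. The sites $\pi_s(j)$ and $\pi_s(\sigma^kj)$ are within distance $3r$. Adding a special ring between them at time $s$ creates a loop of length $k$ that meets exactly one special ring. Distinct admissible pairs that give the same ring give distinct loops.

Mecke's formula [14] states that a Poisson process $\omega$ of intensity $\nu$ satisfies
$$\mathbb E\sum_{e\in\omega}g(e,\omega)=\int\mathbb E\,g(e,\omega\cup\{e\})\,\nu(de)\qquad(g\ge0).$$
Apply it to the special rings, with $g(e,\omega)$ the number of loops of length in $(n/2,n]$ whose only special ring is $e$. Each loop is counted at most once on the left. Therefore
$$\mathbb E\,\#\{j:n/2<L(j)\le n\}\ge\frac n2\cdot\frac\tau{(4r)^2}\cdot\frac{\alpha Nn}4=\frac{cN}{\tau\Lambda^2}.$$
There are at least $c\log N$ choices of $n$, and the intervals $(n/2,n]$ are disjoint. Summing over them gives $\log N\le C\tau\Lambda^2$, which contradicts the assumption of (a). ∎

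## 4. The macroscopic cycle regime

### 4.1 Adding the rings scale by scale

We write
$$c_{ik}(s)=\int_1^\infty\mathbf 1\big(|y_i(s)-y_k(s)|\le r\big)\frac{2\,dr}{r^3}.$$
This gives every ring a *level* $r\ge1$, and we add the rings in order of increasing level. Per unit of $\log r$, rings appear with intensity $2r^{-2}ds$ between sites whose positions $y(s)$ are within distance $r$.

Let $\delta\in(0,1)$. At level $r$, each label carries an independent Poisson number of marks, with mean
$$h=\delta\tau/r .$$
As the level rises, each mark is erased at rate one per unit of $\log r$. The marks are independent of the rings. Let $\mathcal M_r$ be the union of the marked loops. We measure *volume* by the time average of the number of sites, so the volume of a loop is the length of its cycle.

A point $(i,s)\in\mathcal M_r$ is *lonely* if fewer than $2\delta r$ points of $\mathcal M_r$ lie within distance $r$ of it at time $s$. Let $Z_r$ be the volume of lonely points.

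We also allow the labels to be divided into blocks. Each block then uses only its internal rings and has its own permutation in place of $\varpi$. Loneliness refers to points of the same block. At deterministic levels, blocks may be *glued* by inserting the missing transpositions one at a time.

Each operation leaves $\mathcal M_r$ unchanged, adds one loop to it, or removes one loop. A loop can be removed by a split, by the erasure of its last mark, or during a gluing.

**Lemma 5.** *Run this construction on $n$ labels, from level $r_0$ to level $r_1$. Let $V_0$ be the initial unmarked volume and $V_g$ the volume removed during gluings. Let $\Gamma$ be $V_0$ plus the total volume of all removals. Then*
$$\mathbb E\Gamma\le2\,\mathbb E(V_0+V_g)+\frac{6n}{\delta^2\tau}\log\frac{r_1}{r_0}+2\int_{r_0}^{r_1}\mathbb EZ_r\,\frac{dr}r .$$

*Proof.* We compute mean volumes per unit of $\log r$.

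A given segment $(\sigma j,\dots,\sigma^kj)$ is cut off at rate at most $2\tau/r^2$, and it is unmarked with probability $e^{-hk}$. Splits therefore remove volume at rate at most
$$\frac{2\tau n}{r^2}\sum_{k\ge1}ke^{-hk}\le\frac{2\tau n}{r^2h^2}=\frac{2n}{\delta^2\tau}.$$

Erasures remove volume at rate $e_r=\mathbb E\sum'|\mathfrak c|$, where $\sum'$ runs over the loops $\mathfrak c$ with exactly one mark.

Let $p(\mathfrak c)$ be the volume of the points of $\mathfrak c$ that have fewer than $\delta r$ points of *other* marked loops of the same block within distance $r$. An unmarked loop $\mathfrak c$ merges with a marked one at rate at least
$$\frac{2\tau}{r^2}\,\delta r\,\big(|\mathfrak c|-p(\mathfrak c)\big)=2h\big(|\mathfrak c|-p(\mathfrak c)\big),$$
and the gain is $|\mathfrak c|$. The quantity $p(\mathfrak c)$ does not depend on the marks of $\mathfrak c$. Moreover, the probability of one mark on $\mathfrak c$ is $h|\mathfrak c|$ times the probability of none. Merges therefore add volume at rate at least $2e_r-2\,\mathbb E\sum'p(\mathfrak c)$.

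If $\mathfrak c$ is marked and $|\mathfrak c|\le\delta r$, the points counted by $p(\mathfrak c)$ are lonely. If $|\mathfrak c|>\delta r$, then $\mathfrak c$ has exactly one mark with probability at most $1/(h|\mathfrak c|)\le1/(\delta^2\tau)$. Hence
$$\mathbb E{\sum}'p(\mathfrak c)\le\mathbb EZ_r+\frac n{\delta^2\tau}.$$

The total gain cannot exceed $\Gamma$. Writing $V_s$ for the volume removed by splits, we get
$$\int\Big(2e_r-2\,\mathbb EZ_r-\frac{2n}{\delta^2\tau}\Big)\frac{dr}r\le\mathbb E\Gamma=\mathbb E(V_0+V_g+V_s)+\int e_r\frac{dr}r .$$
This bounds $\int e_r\,dr/r$, and the lemma follows. ∎

The final unmarked volume is at most $\Gamma$.

We also record a crude bound on $Z_r$. An interval of length $r$ contains fewer than $2\delta r$ lonely points of a given block. So if a block of $n$ labels always has diameter $O(n)$, and $r=O(n)$, then in this block
$$Z_r\le C\delta n .\tag{4.1}$$

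Let $r_1=2R'N$, and let $\sigma'$ be the permutation built from $\varpi$ and all the rings of level at most $r_1$. In the next two subsections we choose $\delta\to0$ with $\delta^2\tau\to\infty$ such that
$$\frac1N\sum_j\mathbb E\,e^{-K_0L_{\sigma'}(j)/N}\to0,\qquad K_0:=\frac{\delta\tau}{2R'} .\tag{4.2}$$
The left side is the mean unmarked fraction at level $r_1$.

### 4.2 Arbitrary bounded source

Suppose that $\tau\gg\ell^3$. Use a single block, with $r_0=1$ and $\delta=\tau^{-1/3}$. By Lemma 5, (2.6) and (4.1), the left side of (4.2) is at most
$$2e^{-\delta\tau}+C\ell\Big(\frac1{\delta^2\tau}+\delta\Big)\to0 .$$

### 4.3 Regular source

Now assume Hypothesis 1 and $\ell\Lambda^2\ll\tau\le\ell^4$. Larger values of $\tau$ are covered by subsection 4.2. Choose $\delta$ such that
$$\delta\Lambda\to0,\qquad\delta^2\tau/\ell\to\infty .$$
We can afford (4.1) only over $O(\Lambda)$ units of $\log r$. At the other levels we shall use independence between blocks.

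*The blocks.* Fix $\varepsilon>0$; constants may now depend on it. Let $Q=D^3$, and let $k_*$ be the largest integer with $Q^{k_*}\le N/Q$. Choose consecutive intervals of $Q^{k_*}$ labels inside $[\varepsilon N,(1-\varepsilon)N]$ that cover at least $(1-3\varepsilon)N$ labels. Subdivide them into nested *$k$-blocks* of $Q^k$ labels, for $2\le k\le k_*$.

On an interval $B$ of labels, we replace $\varpi$ by its first return map to $B$. By (2.5), this map agrees with $\varpi$ except at $2D$ labels at most.

Start at level $1$ with the $2$-blocks. Use the $k$-blocks at the levels in $[Q^{k-2},Q^{k-1}]$. If $k<k_*$, glue them into $(k+1)$-blocks at level $Q^{k-1}$.

*The cost of gluing.* By (2.5) and Hypothesis 1(i), the mean number of rings across any cut of the label set is at most $C\tau(D^2+\ell)$. A gluing thus inserts on average at most $C\tau D^2$ transpositions per block. This count includes those that correct the return maps, which we insert at time $\tau$.

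Each inserted transposition removes at most the longest unmarked stretch of a cycle. Given the rings, there is an unmarked stretch of length $u$ with probability at most $Ne^{-hu}$. The longest one therefore has mean length at most $(\ell+1)/h$. Since $h=\delta\tau/Q^{k-1}$ and $1/\delta\le\ell^2$, the mean loss per $k$-block is at most
$$C\tau D^2\,\frac{\ell\,Q^{k-1}}{\delta\tau}\le C\ell^{-9}Q^k .\tag{4.3}$$
There are fewer than $\ell$ rounds of gluing.

*The induction.* For a $k$-block $B$, let $\Gamma(B)$ be the quantity $\Gamma$ for the labels of $B$, from level $1$ until just before the gluing at level $Q^{k-1}$. We claim that
$$\mathbb E\Gamma(B)\le\eta_N|B|,\tag{4.4}$$
where $\eta_N\to0$ does not depend on $k$ or $B$. We argue by induction on $k$. From the smaller blocks we use only the bound $\mathbb E\Gamma(B')\le|B'|/4$.

By (4.1), the levels $r\le Q^3$ contribute at most $C\delta\Lambda|B|$ to $\int\mathbb EZ_r\,dr/r$.

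Next take $r\in[Q^{k'-2},Q^{k'-1}]$ with $5\le k'\le k$. Partition each $k'$-block of $B$ into *cells*. Each cell is a union of consecutive $(k'-3)$-blocks and contains between $r/(8R_\varepsilon)$ and $r/(2R_\varepsilon)$ labels. By Hypothesis 1(ii) and (2.5), a cell has diameter at most $r$ at all times.

Just before they are glued at level $Q^{k'-4}$, the $(k'-3)$-blocks are independent. The number of marked points in each is the same at all times $s$, and by induction its mean fraction is at least $3/4$. A cell contains at least $cQ$ of these blocks. By Hoeffding's inequality, every cell is then at least half marked, except on an event of probability at most $Ne^{-cQ}$.

Off this event, consider a cell that contains a lonely point at level $r$ and time $s$. It contains fewer than $2\delta r$ points of $\mathcal M_r$. At that time $s$, it has therefore lost at least $cr$ points since level $Q^{k'-4}$, and $Q^{k'-4}\ge r/Q^3$. Summing over cells and averaging over $s$,
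$$Z_r\le C\delta\times\big(\text{volume removed in $B$ at levels in }[r/Q^3,r]\big).$$
When we integrate against $dr/r$, each removal is counted for at most $3\log Q\le C\Lambda$ units. Lemma 5 and (4.3) now give
$$\mathbb E\Gamma(B)\le C|B|\Big(e^{-\delta\tau}+\ell^{-8}+\frac\ell{\delta^2\tau}+\delta\Lambda+\ell Ne^{-cQ}\Big)+C\delta\Lambda\,\mathbb E\Gamma(B).$$
The mean $\mathbb E\Gamma(B)$ is finite, and $\delta\Lambda\to0$. The last term can thus be absorbed, which proves (4.4).

*The last levels.* The labels outside the $k_*$-blocks form two intervals. We treat them as two further blocks, whose unmarked volume is at most $3\varepsilon N$. Glue all the blocks at level $r_0=Q^{k_*-1}\ge N/Q^3$. By (4.3), this costs $o(N)$.

Apply Lemma 5 and (4.1) from $r_0$ to $r_1$, noting that $\log(r_1/r_0)\le C\Lambda$. The mean unmarked volume at level $r_1$ is at most $6\varepsilon N+o(N)$. The law of the final configuration does not depend on $\varepsilon$, so (4.2) follows.

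### 4.4 Poisson–Dirichlet statistics

By (2.6), the rings of level above $r_1$ have the same rate $r_1^{-2}$ on all pairs. By (2.3), $\sigma$ is therefore obtained from $\sigma'$ by applying independent uniform transpositions, at unit rate, during a time
$$\vartheta=\binom N2\frac\tau{r_1^2}\asymp\tau .$$
Note that $K_0\to\infty$, $K_0/\vartheta\to0$ and $\vartheta/K_0^2\to0$.

We first show that almost all labels end on macroscopic cycles. Fix $K\ge1$. At time $v\le\vartheta$ of this last evolution, set
$$\kappa=\min(K_0,\,K+\vartheta-v),\qquad\Phi_v=\sum_ip_ie^{-\kappa p_i},$$
where the $p_i$ are the cycle lengths divided by $N$. The drift of $\Phi$ has three parts.

- Splits contribute at most $\binom N2^{-1}\sum_kke^{-\kappa k/N}\le4/\kappa^2$.
- The decrease of $\kappa$ contributes at most $\sum_ip_i^2e^{-\kappa p_i}$.
- Merges contribute at most
$$-2\sum_{i\ne j}p_i^2e^{-\kappa p_i}\,p_j(1-e^{-\kappa p_j})\le-2\sum_ip_i^2e^{-\kappa p_i}\,(1-\Phi-p_i).$$

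As long as $\Phi\le1/2$, the drift is thus at most $4/\kappa^2+2\sum_ip_i^3e^{-\kappa p_i}\le6/\kappa^2$. Stop the process when $\Phi$ first exceeds $1/2$. Since $\Phi\le1$, the value $\Phi_\vartheta$ is at most twice the stopped value. Therefore
$$\mathbb E\Phi_\vartheta\le2\,\mathbb E\Phi_0+12\Big(\frac\vartheta{K_0^2}+\frac1K\Big).$$
By (4.2), the final cycle lengths satisfy
$$\limsup_N\ \mathbb E\sum_ip_ie^{-Kp_i}\le\frac{12}K .$$
Their laws are consequently tight in $\ell^1$, and every limit is carried by the simplex $\{p_1\ge p_2\ge\dots\ge0,\ \sum_ip_i=1\}$.

As $\vartheta\to\infty$, adding one to a Poisson variable of mean $\vartheta$ changes its law by $o(1)$ in total variation. The law of $\sigma$ is thus asymptotically invariant under one more uniform transposition.

In the limit, such a transposition acts by the uniform split-merge rule. Two parts are sampled independently, in proportion to their sizes. They are merged if they are distinct; otherwise the sampled part is split uniformly. This transition kernel is weakly continuous on the simplex for the $\ell^1$ topology, so it preserves every limit law. By the theorem of Diaconis, Mayer-Wolf, Zeitouni and Zerner [8], its only invariant probability measure on the simplex is $\mathrm{PD}(1)$. This proves (b) and (c). ∎

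## 5. The critical constant and conclusion

The overlap equation of [1] describes a single label of a random permutation. For regular sources, we have located the appearance of macroscopic cycles in this permutation between two times whose ratio is of order $(\log\log N)^4$. We have not proved that the threshold is sharp.

The following heuristic suggests its value. Let $\rho_A$ be the density of the source, and let $\rho_n(\lambda)$ be the density of eigenvalues whose cycle is longer than $n$. After $n$ steps, a cycle should resemble a Cauchy flight of width $\pi nt\rho_n$, because jumps onto shorter loops are retraced. Equating the loss of density with the rate at which this flight closes gives
$$-\partial_n\rho_n=\frac1{\pi^2Nt\,n\,\rho_n}.$$
We therefore conjecture that, at $t=c\log N/N$, the eigenvalues on macroscopic cycles have density
$$\Big(\rho_A(\lambda)^2-\frac2{\pi^2c}\Big)_+^{1/2}.$$
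The critical value would then be $c=2/(\pi^2\max\rho_A^2)$. We also do not know whether a bounded source that violates Hypothesis 1(ii) can delay the transition to a higher power of $\log N$.

## Appendix A. Proof of Lemma 2

For $r\ge1$, let $y^r_j(s)$ be the position of the label $j$ when the levels $\mu_i$ exchange labels at the rates $((\mu_i-\mu_k)^{-2}-r^{-2})_+$. Thus $y=y^1$. The compensator of the jumps cancels the singular part of the repulsion in (2.1):
$$dy_j^r=dM_j+\sum_{k\ne j}(y_j^r-y_k^r)\min\big(r^{-2},|y_j^r-y_k^r|^{-2}\big)\,ds .$$
Here $M_j$ is a local martingale with jumps of size at most $r$, and
$$d\langle M_j\rangle\le\big(2+\#\{k:|y_k^r-y_j^r|\le r\}\big)\,ds .$$

Let $\Delta=\ell^7$, and stop at the first time when $\max_i|\mu_i-x_i|=\Delta$. Until then, Hypothesis 1(i) implies that an interval of length $d$ contains at most $C(d+\Delta)$ eigenvalues. The drift is therefore bounded by $C(\Delta/r+\ell)$, and $\langle M_j\rangle\le C\tau(\Delta+r)$ up to time $\tau$.

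We use Bernstein's inequality for martingales [19]. If the jumps are bounded by $r$ and $\langle M\rangle\le v$, then
$$\mathbb P(\sup|M|\ge u)\le2\exp\Big(-\frac{u^2}{2(v+ru)}\Big).$$
For $r\in\{1,\ell^5\}$ and $\tau\le\ell^4$, it shows that all the stopped martingales stay below $\Delta/4$ in absolute value, with probability at least $1-CNe^{-c\ell^2}$.

Take first $r=\ell^5$. The integrated drift is $O(\ell^6)$, so $|y_j^r-x_j|\le\Delta/2$ for all $j$, up to the stopping time. The $\mu_i$ are the $y_j^r$ arranged in decreasing order, and sorting does not increase the uniform distance to $x$. Hence $\max_i|\mu_i-x_i|\le\Delta/2$. By continuity, the stopping time exceeds $\tau$.

Now take $r=1$. We obtain $|y_j(s)-x_j|\le C\ell^{11}$ for all $s\le\tau$. Since $y_j(\tau)=\mu_{\varpi(j)}(\tau)$, it follows that $|x_{\varpi(j)}-x_j|\le C\ell^{11}$. By Hypothesis 1(i), also $|\varpi(j)-j|\le C\ell^{11}$. This proves (2.5). ∎
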